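# When Does MDL Find the Model Order of a Boolean Matrix Factorization? A Sharp Threshold for Large Planted Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Description Length (MDL) principle is a standard way to choose the number of factors in Boolean matrix factorization, but the evidence for it has been experimental. We analyse the exact minimizer of the encoding recommended by Miettinen and Vreeken, among factorizations whose covered cells are at least as dense as their uncovered cells.

The data are $n$ independent rows over $m$ items, each a noisy union of independently occurring planted patterns. The noise rates are fixed and positive, the frequencies are bounded away from 0 and 1, and no item is almost always covered. Each of the $k$ patterns has at least $s$ items of its own, where $s$ is large and $m\le e^{cs}$ for a small constant $c$.

We prove that MDL finds every pattern once $n\ge m^{1/c}$, and selects exactly $k$ factors as long as $n\le e^{cs}$. It remains correct as $n\to\infty$ if $k\le c\sqrt s$. For disjoint patterns of size $s$ and equal frequency, there is a sharp, explicit threshold $k^*=\Theta(\sqrt s\log s)$. Below it, the selected order converges to $k$. Above it, the selected order converges to the largest allowed value, $m$. Discarding rarely used factors restores consistency.

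**Keywords:** Boolean Matrix Factorization, Model Order Selection, Minimum Description Length, Consistency, Sharp Thresholds

## 1 Introduction

Suppose that the customers of a shop buy a few recurring bundles of products, sometimes forgetting a product and sometimes adding one. Boolean matrix factorization (BMF) tries to recover the bundles from the receipts. To do so it must decide how many bundles there are. This is the model order selection problem.

Miettinen and Vreeken (2012) proposed to choose the factorization that gives the shortest lossless description of the data. They planted itemsets in noisy matrices and searched for factorizations with a greedy heuristic. Their best encodings estimated the number of itemsets well and did not overestimate it. They left direct minimization of the description length for future work. This raises the question of whether the true minimizer has the right number of factors.

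We answer this question for large patterns that occur independently, with fixed positive noise rates and frequencies bounded away from 0 and 1. Each pattern must have at least $s$ private items, and no item may be almost always covered. The number of items may be exponential in $s$. We exclude inverted factorizations, which describe the zeros instead of the ones. Section 4 gives the precise conditions.

The answer has two sides. With polynomially many rows, MDL returns exactly the planted patterns, and it continues to do so up to exponentially many rows. But more data can then make it wrong. With $k$ disjoint, equally frequent patterns of size $s$, the selected order converges to the truth if $k$ is below an explicit threshold of order $\sqrt s\log s$. If $k$ is above the threshold, it converges to the number of columns.

The cause is that the code describes just one explanation for each row, and so wastes bits on rows that have several good explanations. A *hybrid* factor, made of pieces of many true patterns, can recover some of this waste. The threshold is the point at which a hybrid pays for itself.

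Section 2 discusses related work, and Section 3 fixes notation. Section 4 states the results. Section 5 shows that the patterns are found, Section 6 studies extra factors, and Section 7 proves the threshold. We discuss the results in Section 8 and conclude in Section 9.

## 2 Related Work

Galbrun (2022) surveys MDL in pattern mining. For BMF, Hess et al. (2018) select the order by bounding false discoveries. Rukat et al. (2018) report that Bayesian selection outperforms MDL on Boolean tensors. We know of no earlier consistency theorem for the minimizer of the encodings of Miettinen and Vreeken.

Our data model is related to noisy-OR networks, for which Kearns and Mansour (1998) and Arora et al. (2017) give recovery algorithms under other assumptions. Private items resemble the anchors of Halpern et al. (2015). Lin and Xu (2026) study the identifiability of Boolean factor models. These works do not concern the MDL minimizer.

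Barron and Cover (1991) proved convergence of two-part MDL density estimates, and our first step uses their Hellinger argument. Convergence of the distribution does not determine the number of factors, as a factor can be arbitrarily rare. MDL is known to be inconsistent for some misspecified classification problems (Grünwald and Langford, 2007) and for Markov chains of unbounded candidate order (Csiszár and Shields, 2000). Here the generating distribution belongs to the model class, and the order is bounded.

Fitting latent variables as parameters is known to cause bias (Neyman and Scott, 1948; Bryant and Williamson, 1978). The waste from transmitting one explanation is the subject of bits-back coding (Hinton and Zemel, 1994). Our contribution is to determine when this waste changes the selected order.

## 3 Notation

We identify Boolean vectors with sets. Logarithms are natural, $\ln_+u=\max(0,\ln u)$, and $h$ is the binary entropy. For a real random variable $U$, let $\operatorname{conc}(U)=\sup_u\Pr(u\le U\le u+1)$.

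Besides the inequalities of Hoeffding and Efron–Stein, we use two classical facts.

**Fact 1** (see Petrov, 1975). A sum $N$ of independent Bernoulli variables with mean $\mu$ and variance $v$ is unimodal. Uniformly over integers $i$, as $v\to\infty$,
$$\Pr(N=i)=(2\pi v)^{-1/2}\big(e^{-(i-\mu)^2/2v}+o(1)\big).$$

**Fact 2** (Kesten, 1969). If $U_1,\dots,U_t$ are independent and $\operatorname{conc}(U_i)\le g<1$ for all $i$, then $\operatorname{conc}(\sum_iU_i)=O\big(g/\sqrt{(1-g)t}\big)$.

## 4 MDL for Planted Patterns

### 4.1 The planted model

Fix $0<a<b<1$ and $0<p_0\le 1/2$. The patterns are sets $C_1,\dots,C_k\subseteq[m]$. To generate a row, draw independent bits $Z_l$ with means $p_l$ and let $Y=y_Z$, where $y_z=\bigcup_{l:z_l=1}C_l$. Then set $X_j=1$ independently, with probability $b$ if $j\in Y$ and probability $a$ otherwise. Thus $a$ is the additive noise rate and $1-b$ is the subtractive noise rate.

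We write $W(x\mid y)$ for this noise channel, $P(z,x)=P(z)W(x\mid y_z)$ for the joint law, and $P(x)$ for its marginal. The data matrix has $n$ independent rows $x_1,\dots,x_n$.

An item is *private* to a pattern if it lies in that pattern and no other. Put $n_*=\min(n,e^s)$. Throughout, we assume:

- **(A1)** Every $p_l$ lies in $[p_0,1-p_0]$, and every pattern has at least $s$ private items.
- **(A2)** $\Pr(j\notin Y)\ge 1/m$ for every item $j$.
- **(A3)** $s\ge s_0$ and $m\le n_*^{\,c}$.

The constants $c>0$ and $s_0$, and those hidden in asymptotic notation, depend only on $a,b,p_0$. The notation $o(1)$ refers to $s\to\infty$. The notation $o(n)$ refers to $n\to\infty$ with everything else fixed.

A quantity is *negligible* if it is at most $n_*^{-\Omega(1)}$. We choose $c$ last and small enough, so that a negligible quantity stays negligible when multiplied by a fixed power of $m$.

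### 4.2 The encoding, a brief primer

A factorization $H$ consists of nonempty itemsets $T_f$, called factors. Factor $f$ is used in $r_f\ge1$ specified rows. A cell is covered if its row uses a factor containing its item. Let $n_1$ and $n_0$ count the covered and uncovered cells, and let $e_1$ and $e_0$ count the ones among them.

Up to a term independent of $H$, the Typed XOR data-to-model length of Miettinen and Vreeken is
$$L(H)=\sum_f\left[\ln n+\ln\binom n{r_f}+\ln m+\ln\binom m{|T_f|}\right]+\sum_{y:\,n_y>0}\left[\ln n_y+\ln\binom{n_y}{e_y}\right].$$
Their encoding allows at most $\min(n,m)=m$ factors.

Put $a'=e_0/n_0$ and $b'=e_1/n_1$. If one is undefined, set it equal to the other. We call $H$ *admissible* if it has at most $m$ factors and $a'\le b'$. A *minimizer* minimizes $L$ over admissible factorizations. We write $\hat k=K$ if every minimizer has $K$ factors.

A *model* $\theta$ consists of factors, their frequencies $\pi_f$, and two rates. It defines a joint law $Q_\theta(z,x)$ as in Section 4.1. The model $\theta_H$ of $H$ has frequencies $r_f/n$ and rates $a',b'$. If $z_i$ is the usage vector of row $i$, the *ideal length* of $H$ is
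$$\ell(H)=-\sum_i\ln Q_{\theta_H}(z_i,x_i)=\sum_f n\,h(r_f/n)+n_0h(a')+n_1h(b').$$
Any other frequencies and rates give a sum at least as large. Stirling's formula gives
$$|L(H)-\ell(H)|=O(m^2\ln n).\tag{1}$$

### 4.3 Main results

**Theorem 1.** *Assume (A1)–(A3). With probability at least $1-1/n$, every minimizer has the following form.*

- *It has $k$ main factors equal to $C_1,\dots,C_k$, whose frequencies differ negligibly from $p_1,\dots,p_k$.*
- *Its rates differ negligibly from $a$ and $b$.*
- *The frequencies of all its other factors, called extra factors, have a negligible sum.*

*In particular, exactly $k$ factors are used in at least $n/m$ rows.*

**Theorem 2.** *Assume (A1)–(A3) and $n\le e^{cs}$. Then $\hat k=k$ with probability at least $1-n^{-1/2}$.*

**Theorem 3.** *Assume (A1)–(A3) and $k\le c\sqrt s$. Then $\Pr(\hat k=k)\to1$ as $n\to\infty$.*

The log-likelihood ratio of "covered" to "uncovered" for a cell with value $x$ is $\kappa(x-q)$, where
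$$\kappa=\ln\frac{b(1-a)}{a(1-b)},\qquad q=\frac1\kappa\ln\frac{1-a}{1-b}\in(a,b).$$
For a frequency $p$, put
$$d=\ln\frac p{1-p},\qquad \tau=\frac{q-a}{b-a},\qquad \sigma^2=\tau b(1-b)+(1-\tau)a(1-a),$$
$$k^*=\frac{\sqrt{2\pi\sigma^2 s}\,\ln s}{(1-p)\sum_{i\in\mathbb Z}e^{-|d+\kappa(i-qs)|}}.$$
The denominator lies between positive constants, so $k^*=\Theta(\sqrt s\ln s)$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and assume (A1)–(A3), with $s_0$ also depending on $\varepsilon$. Suppose the patterns are disjoint, each with size $s$ and frequency $p$. As $n\to\infty$:*

1. *If $k\le(1-\varepsilon)k^*$, then $\Pr(\hat k=k)\to1$.*
2. *If $k\ge(1+\varepsilon)k^*$, then $\Pr(\hat k=m)\to1$.*

*Part 2 also holds if $L$ is replaced by any score equal to $\ell(H)+o(n)$ uniformly in $H$.*

**Example 1.** Let both noise rates be 10%, let $p=1/2$, and let $s$ be even. Then $\tau=1/2$ and $k^*\approx1.47\sqrt s\ln s$. The hybrids in our proof take half of the items from each of slightly more than $k^*$ patterns. ◊

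## 5 MDL Finds the Patterns

The code describes a row through a single usage vector. The relevant function is therefore
$$Q^*_\theta(x)=\max_zQ_\theta(z,x),$$
and we define $P^*$ likewise. The total mass of $Q_\theta^*$ is the probability, under $\theta$, that the most likely usage vector is the correct one.

Let $\gamma=\sqrt{ab}+\sqrt{(1-a)(1-b)}<1$. We have $\sum_x\sqrt{W(x|y)W(x|y')}=\gamma^{|y\oplus y'|}$. Also $|y_z\oplus y_{z'}|\ge s|z\oplus z'|$ by (A1). Hence
$$\sum_{x,z,z'}\sqrt{P(z,x)P(z',x)}\le(1+\gamma^s)^k.\tag{2}$$
The terms with $z=z'$ sum to 1, and the other terms bound the decoding error. Thus
$$1-\sum_xP^*(x)\le2k\gamma^s.\tag{3}$$

**Lemma 1.** *Let $\theta$ have at most $m$ nonempty factors and rates $a'\le b'$. If $\|P-Q_\theta^*\|_1\le\xi$ for a negligible $\xi>0$, then $\theta$ has the form described in Theorem 1.*

*Proof.* Let $(Z',Y',X')$ be generated by $\theta$. The vector $Z'$ can be decoded from $X'$ with error at most $\xi$. The law of $X'$ is within $2\xi$ of $P$ in $\ell_1$.

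*Step 1: the channel is not almost noiseless.* Suppose $a'+(1-b')\le\sqrt\xi$. Then the law of $Y'$ is negligibly close to $P$. Let $S$ consist of $s$ private items of $C_1$, and put $d_f=|T_f\cap S|$.

For $j\in S$,
$$\sum_{f:\,j\in T_f}\pi_f\le-\ln\Pr(j\notin Y')=O(1),$$
so $\sum_f\pi_fd_f=O(s)$. Also $\pi_f\le\Pr(T_f\subseteq Y')$, which is at most $b^{d_f}$ plus a negligible term. For any constant $\delta>0$, the factors with $d_f\ge\delta s$ therefore have negligible total frequency. By Efron–Stein,
$$\operatorname{Var}|Y'\cap S|\le\sum_f\pi_fd_f^2\le\big(O(\delta)+o(1)\big)s^2.$$
But $\operatorname{Var}|X\cap S|\ge p_0(1-p_0)(b-a)^2s^2$. This is a contradiction for small $\delta$.

*Step 2: the rates and covers agree.* By Step 1, some bit value has probability at least $\sqrt\xi/2$ under both rates $a'$ and $b'$. Overwrite $X'_j$ with this value before decoding. The error is then at most $2\sqrt\xi$. So some function $g'_j$ of the coordinates other than $j$ predicts $Y'_j$ with negligible error. By (3), the same argument gives a function $g_j$ of those coordinates that predicts $Y_j$ under $P$.

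Write $(a_0,a_1)=(a,b)$ and $(a'_0,a'_1)=(a',b')$. Let $E$ be the event $\{g_j=y,\ g'_j=y'\}$, which does not involve coordinate $j$. Up to negligible terms, the probability of $E\cap\{x_j=1\}$ is $a_yP(E)$ under $P$ and $a'_{y'}P(E)$ under $\theta$. Therefore
$$|a_y-a'_{y'}|\cdot P(g_j=y,\ g'_j=y')\quad\text{is negligible.}\tag{4}$$

For a private item $j$, both values of $g_j$ have probability $\Omega(1)$. So each of $a,b$ is negligibly close to one of $a',b'$. Since $a<b$ and $a'\le b'$, they match in this order. Now (4) shows that $P(g_j\ne g'_j)$ is negligible for every $j$. By a union bound, the laws of $Y$ and $Y'$ are negligibly close.

*Step 3: the factors agree.* Suppose an item $j$ and a set $S$ satisfy
$$\Pr(j\in Y,\ S\cap Y=\emptyset)=0,\qquad\Pr(S\cap Y=\emptyset)\ge1/m.$$
If $T_f$ contains $j$ and misses $S$, then
$$\pi_f\Pr(S\cap Y'=\emptyset)\le\Pr(j\in Y',\ S\cap Y'=\emptyset),$$
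so $\pi_f$ is negligible.

Choose a private item $j_l$ of each pattern. Every factor $T_f$ either has negligible frequency or has all of the following properties.

- If $j\in T_f$, then $j_l\in T_f$ for some $l$ with $j\in C_l$. Apply the observation above and (A2) with $S=\{j_l:j\in C_l\}$.
- If $j_l\in T_f$, then $C_l\subseteq T_f$. Apply it to the item $j_l$ and $S=\{j\}$, for each $j\in C_l$.
- $T_f$ contains at most one of the items $j_l$. For $l\ne l'$, the product of $1-\pi_g$ over the factors $g$ containing both $j_l$ and $j_{l'}$ equals
$$\frac{\Pr(j_l\notin Y')\Pr(j_{l'}\notin Y')}{\Pr(j_l,j_{l'}\notin Y')},$$
which is negligibly close to 1.

A nonempty factor with these properties is a pattern. Comparing the probabilities that $j_l$ is uncovered shows that $\prod_{f:T_f=C_l}(1-\pi_f)$ is negligibly close to $1-p_l$.

Finally, suppose two factors $f,g$ both equal $C_l$. Using only $f$ cannot be distinguished from using only $g$, so
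$$\min\{\pi_f(1-\pi_g),\ \pi_g(1-\pi_f)\}\le\xi.$$
Both $1-\pi_f$ and $1-\pi_g$ are $\Omega(1)$. Hence all copies but one have negligible frequency. □

*Proof of Theorem 1.* The planted factorization $H^\circ$, with usage vectors $z_i^\circ$, is admissible except with probability $me^{-\Omega(n)}$.

By (2), $\mathbb E[P(Z|X)^{-1/2}]\le(1+\gamma^s)^k$. Markov's inequality gives, except with probability $1/(3n)$,
$$\ell(H^\circ)\le-\sum_i\ln P(z_i^\circ,x_i)\le-\sum_i\ln P(x_i)+2nk\gamma^s+2\ln(3n).$$
By (1), the model $\theta$ of any minimizer then satisfies
$$\sum_i\ln\frac{Q^*_\theta(x_i)}{P(x_i)}\ge-\Delta,\qquad \Delta=2nk\gamma^s+O(m^2\ln n).\tag{5}$$

For a fixed $\theta$, put $\alpha_\theta=\sum_x\sqrt{P(x)Q^*_\theta(x)}$. By Markov's inequality, (5) has probability at most $e^{\Delta/2}\alpha_\theta^n$. There are $e^{O(m^2\ln n)}$ possible models $\theta_H$. So, except with probability $1/(3n)$, all those satisfying (5) have
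$$1-\alpha_\theta\le k\gamma^s+O(m^2\ln n/n).$$
Cauchy–Schwarz gives $\|P-Q^*_\theta\|_1\le\sqrt{8(1-\alpha_\theta)}$, which is negligible. Lemma 1 completes the proof. □

## 6 The Price of an Extra Factor

It remains to decide whether a minimizer has extra factors. For an itemset $T$, define
$$P_T^*(x)=\max_zP(z)W(x\mid y_z\cup T),\qquad\rho_T(x)=\frac{P^*_T(x)}{P^*(x)},\qquad F(x)=\frac{P(x)}{P^*(x)}.$$
The ratio $\rho_T$ measures how much $T$ helps to explain a row, and $F\ge1$ measures the ambiguity of the row. They are related by
$$P(x)\rho_T(x)=P_T^*(x)F(x)\le\sum_zP(z)W(x\mid y_z\cup T)\,F(x).\tag{6}$$
Expectations below are under $P$ unless stated otherwise.

### 6.1 Removing the extra factors

Let $H$ have the form in Theorem 1. From now on $f$ ranges over its extra factors, and $J$ over sets of them. Put
$$r=\sum_fr_f,\qquad\omega_f=\frac{r_f}{n-r_f},\qquad\omega_J=\prod_{f\in J}\omega_f,\qquad T_J=\bigcup_{f\in J}T_f,$$
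$$\Gamma=\sum_i\ln\max_J\,\omega_J\rho_{T_J}(x_i).$$
The set $J=\emptyset$ contributes the value 1 to each maximum.

By Theorem 1, we can fix $\nu=n_*^{-c'}$, with a constant $0<c'\le1/4$ independent of $c$, with two properties. First,
$$\sum_{J\ne\emptyset}\omega_J\le(1+\nu)\,r/n.\tag{7}$$
Second, substituting the main frequencies and the rates of $H$ changes every $P(z)W(x|y)$ by a factor between $e^{-\nu/2}$ and $e^{\nu/2}$.

**Lemma 2.** *There is an admissible $H_0$ without extra factors such that*
$$\ell(H_0)-\ell(H)\le\Gamma-(1-\nu)r.\tag{8}$$
*If $H$ is a minimizer, then*
$$\Gamma\ge(1-\nu)r+\sum_f\lambda_f-1,\qquad\lambda_f=\ln\frac{n\,m\binom m{|T_f|}}{\sqrt{8r_f}}\ge1.\tag{9}$$

*Proof.* Delete the extra factors. In each row that used one, choose the best usage of the main factors. Leave the other rows unchanged.

Encode the result with the main frequencies and the rates of $H$. The usage probability of $J$ was $\omega_J\prod_f(1-\pi_f)$, and $n\sum_f\ln(1-\pi_f)\le-r$. Apart from this common product, a row that used $J\ne\emptyset$ becomes longer by at most $\ln(\omega_J\rho_{T_J})+\nu$. There are at most $r$ such rows. This proves (8).

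The usage and non-usage counts of the main factors are $\Omega(n)$, as are $e_y$ and $n_y-e_y$. Each changes by at most $mr$, a negligible fraction of $n$. So $H_0$ is admissible. The Stirling corrections of these counts and the terms $\ln n_y$ change by less than 1 in total.

Since $\binom n{r_f}\ge e^{nh(r_f/n)}/\sqrt{8r_f}$, each extra factor contributes at least $\lambda_f$ to $L-\ell$. Now $L(H)\le L(H_0)$ gives (9). □

### 6.2 Moderately many rows

If no row of the data is ambiguous, there is no waste for an extra factor to recover.

*Proof of Theorem 2.* Here $n_*=n$. Call $x$ *clear* if $F(x)\le1+1/n$. By (3), $\mathbb E[1-1/F]\le2k\gamma^s$. Thus all rows are clear except with probability $2n(n+1)k\gamma^s\le1/n$. By (6),
$$\mathbb E[\rho_T;\ \text{clear}]\le1+1/n\quad\text{for every }T.$$

Fix a nonempty list of pairs $(T_f,r_f)$ satisfying (7). We bound the probability that all rows are clear and (9) holds.

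First let $r\le1/\nu$. Bounding each maximum by a sum gives
$$\mathbb E[e^\Gamma;\ \text{all clear}]\le e^{(1+3\nu)r}.$$
The probability is therefore at most $e^5\prod_fe^{-\lambda_f}$. The sum of $e^{-\lambda_f}$ over all choices of one pair is at most
$$\sum_{u\le1/\nu}\frac{\sqrt{8u}}n=O(n^{-5/8}).$$
Summing over lists of every positive length again gives $O(n^{-5/8})$.

Next let $r>1/\nu$. Since $\sqrt{\max(1,u)}\le1+u/4$,
$$\mathbb E[e^{\Gamma/2};\ \text{all clear}]\le e^{(1+3\nu)r/4}.$$
As (9) implies $\Gamma\ge(1-\nu)r$, the probability is at most $e^{-r/5}\le e^{-n^{c'}/5}$. There are only $e^{O(m^2\ln n)}$ lists, and $m\le n^c$. For $c<c'/3$, their total contribution is $O(1/n)$. □

### 6.3 Arbitrarily many rows

As $n\to\infty$, ambiguous rows do occur. With probability tending to one, every $x\in\{0,1\}^m$ occurs between $0.99nP(x)$ and $1.01nP(x)$ times. We assume this, and the conclusion of Theorem 1, in all remaining proofs. Define
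$$M(T)=\mathbb E\rho_T,\qquad G(T)=\sup_{\omega>0}\ \omega^{-1}\,\mathbb E\ln_+(\omega\rho_T).$$
Since $\ln_+u\le u/e$, we have $G(T)\le M(T)/e$.

**Lemma 3.** *If $G(T)\le2/e$ for every $T$, then $\Pr(\hat k=k)\to1$.*

*Proof.* Suppose a minimizer has extra factors. By (7),
$$\Gamma\le1.01\,n\sum_{J\ne\emptyset}\omega_JG(T_J)\le1.01(1+\nu)\frac2e\,r<(1-\nu)r.$$
This contradicts (9). □

The next proof uses a shifting argument in the style of Ta-Shma's (2015) proof of the isolation lemma.

*Proof of Theorem 3.* By (6) and Lemma 3, it suffices to show that $F$ has mean at most 2 under $W(\cdot\mid y)$, for every $y$.

Choose $s$ private items of each pattern, let $N_l$ count the ones among them, and condition on all other coordinates. The $N_l$ are independent. By Fact 1, their mass functions $\phi_l$ are unimodal and bounded by $O(s^{-1/2})$.

Up to a term independent of $z$, we can write $\ln P(z,x)=\psi(z)+\kappa\langle z,N\rangle$, where $\psi$ does not depend on $N$. Extend this score to all $N\in\mathbb Z^k$. Let $\operatorname{gap}(z)$ be the best score minus the score of $z$, so that $F=\sum_ze^{-\operatorname{gap}(z)}$. For an integer $j\ge1$, let $K_j$ count the vectors $z$ with $\operatorname{gap}(z)<\kappa j$.

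For such a $z$, replacing $N$ by $N+j(2z-\mathbf 1)$ makes $z$ the unique maximizer. This map on pairs $(z,N)$ is therefore injective, and
$$\mathbb EK_j\le\prod_l\sum_{i\in\mathbb Z}\max\{\phi_l(i-j),\phi_l(i+j)\}\le\prod_l(1+2j\max\phi_l)\le e^{O(jk/\sqrt s)}.$$
The middle inequality holds because a unit shift moves a unimodal law by $\max\phi_l$ in total variation. Summation by parts gives
$$\mathbb EF\le(1-e^{-\kappa})\sum_{j\ge1}e^{-\kappa(j-1)}\,\mathbb EK_j.$$
This is at most 2 when $k\le c\sqrt s$ and $c$ is small. □

## 7 The Threshold

In this section the patterns are disjoint, with size $s$ and frequency $p$. We call them *blocks*.

For an itemset $T$, define the *tilted law* $\tilde P_T=P\rho_T/M(T)$, and let $\Lambda=\ln\rho_T$. Both $P$ and $\rho_T$ factor over the blocks and the remaining items. Thus the block contributions $\Lambda_l$ to $\Lambda$ are independent under $\tilde P_T$. Likewise $M(T)=\prod_lM_l$, as the remaining items contribute the factor 1.

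With $\varphi(u)=\max(0,u)e^{-u}$, we have
$$\omega^{-1}\mathbb E\ln_+(\omega\rho_T)=M(T)\,\mathbb E_{\tilde P_T}\varphi(\Lambda+\ln\omega).$$
Splitting the line into unit intervals gives
$$G(T)=O\big(M(T)\operatorname{conc}(\Lambda)\big),\tag{10}$$
where the concentration is taken under $\tilde P_T$. We estimate the two factors in turn.

### 7.1 Hybrid factors

Write $T^l=T\cap C_l$. Call block $l$ *critical* if $\big||T^l|-\tau s\big|\le s^{2/3}$. A *$t$-hybrid* contains exactly $\lfloor\tau s\rfloor$ items from each of $t$ blocks, and nothing else.

Within block $l$, put
$$U=\kappa\sum_{j\in T^l}(x_j-q),\qquad V=\kappa\sum_{j\in C_l\setminus T^l}(x_j-q),\qquad D=d+U+V.$$
The quantity $D$ is the posterior log-odds that the pattern is present. It does not depend on $T$. The block contributes the factor $1+e^{-|D|}$ to $F$, and
$$\Lambda_l=\max(U,D)-\max(0,D).\tag{11}$$

**Lemma 4.** *A critical block has $M_l\le1+(1+o(1))(\ln s)/k^*$. Equality of this form holds when $|T^l|=\lfloor\tau s\rfloor$. A noncritical block has $M_l\le1+e^{-\Omega(s^{1/3})}$.*

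*Proof.* Within the block, $P_T^*=\max\{(1-p)W(\cdot|T^l),\ pW(\cdot|C_l)\}$. Its mass lies between $1-\gamma^{s-|T^l|}$ and 1. Under $W(\cdot|C_l)$, the mean of $e^{-|D|}$ is $e^{-\Omega(s)}$. Let $\beta$ be its mean under $W(\cdot|T^l)$. By (6),
$$1+(1-p)\beta-\gamma^{s-|T^l|}\le M_l\le1+(1-p)\beta+e^{-\Omega(s)}.$$

Under $W(\cdot|T^l)$, the mean of $D$ is $d+\kappa(b-a)(|T^l|-\tau s)$. For a noncritical block, Hoeffding's inequality gives $\beta\le e^{-\Omega(s^{1/3})}$.

For a critical block, the number of ones has variance $(1+o(1))\sigma^2s$. Fact 1 gives
$$\beta\le\frac{1+o(1)}{\sqrt{2\pi\sigma^2s}}\sum_{i\in\mathbb Z}e^{-|d+\kappa(i-qs)|}.$$
When $|T^l|=\lfloor\tau s\rfloor$, the mean number of ones is $qs+O(1)$, and Fact 1 gives equality. □

**Lemma 5.** *Suppose $T$ has $t$ critical blocks, where $\Omega(\sqrt s)\le t\le s^{0.55}$. Under $\tilde P_T$,*
$$\operatorname{conc}(\Lambda)=O\big(1/(t\sqrt s)\big).$$
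*If $T$ is a $t$-hybrid, there is $u=\Omega(s)$ with*
$$\tilde P_T(u\le\Lambda\le u+1)=\Omega\big(1/(t\sqrt s\ln s)\big).$$

*Proof.* Call a critical block *high* if $U>0$ and $d+V>0$. Call it *low* if $U$ and $V$ are both within $\sqrt s\ln s$ of their means under $W(\cdot|T^l)$. These means are $\Omega(s)$ and $-\Omega(s)$, respectively, so the two events are disjoint.

The tilted law of the block is within constant factors of $W(\cdot|T^l)+W(\cdot|C_l)$. So each event has probability $\Omega(1)$. The probability of neither is smaller than every power of $s$, and we condition that case away.

By (11), a high block has $\Lambda_l=0$, and a low block has $\Lambda_l=\min(U,-d-V)$. Given that the block is low, $\Lambda_l$ lies in an interval of length $2\sqrt s\ln s$ and has mean $\mu_l=\Omega(s)$. Its conditional concentration is $O(s^{-1/2})$, by Fact 1 applied to $U$ and $V$.

For the upper bound, condition on everything outside the critical blocks and fix a unit interval. Let $I$ be the set of low blocks. We have $|I|=\Omega(t)$ except with probability $e^{-\Omega(t)}$. Given such an $I$, Fact 2 bounds the probability of the interval by $O(1/\sqrt{st})$.

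By Hoeffding's inequality, $\sum_{l\in I}\Lambda_l$ is within $s^{0.9}$ of $\sum_{l\in I}\mu_l$, except with probability smaller than every power of $s$. Hence we need only consider sets $I$ for which $\sum_{l\in I}\mu_l$ lies in a fixed interval of length $3s^{0.9}$. Apply Fact 2 to the variables $\mu_l\mathbf 1[l\in I]/(3s^{0.9})$, each with concentration $1-\Omega(1)$. It shows that these sets have total probability $O(1/\sqrt t)$. Multiplying the two bounds proves the first claim.

For a hybrid, all $\mu_l$ equal some $\mu$, and the other coordinates contribute nothing. By Chebyshev's inequality, with probability at least $1/2$, $|I|$ is within $O(\sqrt t)$ of its mean and $\Lambda$ is within $O(\sqrt{ts}\ln s)$ of $|I|\mu$. These values of $\Lambda$ are $\Omega(s)$ and are covered by $O(t\sqrt s\ln s)$ unit intervals. One of them has the required probability. □

*Proof of Theorem 4, part 1.* Fix $T$. If $M(T)\le2$, then $G(T)\le2/e$. Otherwise, Lemma 4 shows that $T$ has $t=\Omega(\sqrt s)$ critical blocks. Since $t\le k\le(1-\varepsilon)k^*$, it also gives $M(T)\le s^{1-\varepsilon+o(1)}$. By (10) and Lemma 5,
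$$G(T)\le s^{-\varepsilon+o(1)}\le2/e.$$
Lemma 3 applies. □

### 7.2 Filling all the factors

Above the threshold, we show that any minimizer with fewer than $m$ factors can be improved by adding a hybrid. We must first check that its existing extra factors have not already taken the available savings.

We use only that the score is $\ell+o(n)$. The conclusion of Theorem 1 holds for such a score as $n\to\infty$, since its proof merely gains a term $o(n)$ in $\Delta$.

Fix a small constant $\delta>0$ and call a block *ambiguous* in a row if $|D|\le\delta s$. We choose $\delta$ so that this has probability $e^{-\Omega(s)}$ under $P$.

**Lemma 6.** *For large $n$, every extra factor of a minimizer has $\omega_f\le\exp(-s^{4/3})$.*

*Proof.* Let $\mathcal B$ be the set of rows with at least $s^{2/5}$ ambiguous blocks. Since $k\le e^{cs}$,
$$P(\mathcal B)\le\big(ke^{-\Omega(s)}\big)^{s^{2/5}}=e^{-\Omega(s^{7/5})}.$$

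We claim that $\mathbb E[\rho_T;\mathcal B^c]\le2$ for every $T$. By (6), it suffices to bound the mean of $F\mathbf 1_{\mathcal B^c}$ under each $W(\cdot|y)$. Call a block *central* if the mean of its $D$ under this law has absolute value at most $\delta s/2$. Let $t'$ be the number of central blocks. The other blocks contribute at most $(1+e^{-\Omega(s)})^k=1+o(1)$ to the mean of $F$.

- If $t'\le2s^{2/5}$, the central blocks contribute $(1+O(s^{-1/2}))^{t'}=1+o(1)$, by Fact 1.
- Otherwise, $\mathcal B^c$ requires at least half of the central blocks to be unambiguous. This has probability at most $2^{t'}e^{-\Omega(st')}$, while these blocks contribute at most $2^{t'}$ to $F$.

The claim follows. Using $\ln_+u\le u/e$ outside $\mathcal B$ and $\ln\rho_T=O(m)$ inside it, we get
$$\Gamma\le1.01(1+\nu)\frac2e\,r+O\big(nmP(\mathcal B)\big).$$
Optimality and (8) give $\Gamma\ge(1-\nu)r-o(n)$. Hence $r\le O(nmP(\mathcal B))+o(n)$, which proves the lemma. □

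Put $t=\lceil(1+\varepsilon)k^*\rceil\le k$. Let
$$\mathcal D=\{x:\ \omega_J\rho_{T_J}(x)>1\text{ for some }J\}$$
be the set of rows helped by the existing extra factors.

**Lemma 7.** *Some $t$-hybrid $T$ has $\tilde P_T(\mathcal D)\le s^{-2}$.*

*Proof.* Choose $T$ uniformly among the hybrids on the first $t$ blocks, and let $\bar P$ be the average of $\tilde P_T$. It is a product law over blocks, and it agrees with $P$ outside the first $t$ blocks.

Let $\mathcal E$ be the event that none of the other blocks is ambiguous. Then $\bar P(\mathcal E^c)\le ke^{-\Omega(s)}$. Put $\zeta=s^{-1/5}$. For an arbitrary itemset $T'$, we bound $\mathbb E_{\bar P}[\rho_{T'}^\zeta;\mathcal E]$.

By (6) and $u^\zeta\le1+u$, the coordinates outside the first $t$ blocks contribute a factor of at most $1+(1+e^{-\delta s})^k\le3$.

On each of the first $t$ blocks, $\tilde P_T\le2W(\cdot|T^l)+2W(\cdot|C_l)$. Define $U$ and $V$ using $T'$. By (11), the block's factor in $\rho_{T'}$ is at most $\max(1,e^U)$, and also at most $\max(1,e^{-d-V})$.

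- Under $W(\cdot|C_l)$, the mean of $e^{-V}$ is 1. This part contributes $O(1)$.
- The uniform law of $T^l$ is at most $s+1$ times the law that includes items independently with probability $\lfloor\tau s\rfloor/s$. Under that law, the bits drawn from $W(\cdot|T^l)$ are independent with mean $q+O(1/s)$. Hoeffding's lemma bounds the mean of $e^{\zeta U}$ by $e^{O(1+\zeta^2s)}$.

Each of these blocks thus contributes $e^{O(s^{3/5})}$, so
$$\mathbb E_{\bar P}[\rho_{T'}^\zeta;\mathcal E]\le\exp\big(s^{11/10+o(1)}\big).$$
By Lemma 6, $\sum_{J\ne\emptyset}\omega_J^\zeta\le2m\exp(-s^{17/15})$. Markov's inequality gives
$$\bar P(\mathcal D)\le ke^{-\Omega(s)}+2m\exp\big(s^{11/10+o(1)}-s^{17/15}\big)\le s^{-2}.\qquad\square$$

*Proof of Theorem 4, part 2.* Suppose a minimizer $H$ has fewer than $m$ factors. Take $T$ from Lemma 7 and $u$ from Lemma 5. Put
$$\mathcal S=\{x\notin\mathcal D:\ u\le\ln\rho_T(x)\le u+1\}.$$
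Then $\tilde P_T(\mathcal S)\ge s^{-1-o(1)}$. Lemma 4 gives $M(T)=s^{1+\varepsilon+o(1)}$. Since $P=M(T)e^{-\Lambda}\tilde P_T$,
$$e^{-u}s^{\varepsilon/2}\le P(\mathcal S)\le M(T)e^{-u}=e^{-\Omega(s)}.\tag{12}$$

Add $T$ as a factor, and use it exactly in the rows belonging to $\mathcal S$. In these rows, use no other extra factor and choose the best usage of the main factors. Delete any factor that becomes unused. By (12), only a negligible fraction of the rows changes, so the new factorization is admissible.

Encode it with the frequencies and rates of $H$, giving $T$ its empirical frequency $\hat\pi\ge0.99P(\mathcal S)$. Recording the usage of $T$ costs
$$nh(\hat\pi)\le n\hat\pi\big(1+\ln(1/\hat\pi)\big).$$
Apart from this cost, each row in $\mathcal S$ becomes shorter by at least $u-\nu$, because $\mathcal S$ avoids $\mathcal D$. The other rows keep their lengths. By (12), the ideal length decreases by at least
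$$n\hat\pi\,(u-\nu-1+\ln\hat\pi)\ge n\hat\pi\left(\frac\varepsilon2\ln s-2\right)\ge n\hat\pi.$$
Since $\hat\pi\ge0.99\min_xP(x)>0$, the saving is linear in $n$. It exceeds the $o(n)$ difference between the score and $\ell$, contradicting the optimality of $H$. □

## 8 Discussion

The overestimation in Theorem 4 does not come from accidental features of the sample. Hybrids reduce the expected code length per row. A longer encoding of the itemsets, or a penalty of order $\log n$ per factor, therefore cannot remove it. Theorem 1 supplies a repair under our assumptions: count only the factors used in at least $n/m$ rows.

The results do not contradict the experiments of Miettinen and Vreeken. Those use a greedy search, mostly on small itemsets, while we study the exact minimizer for large patterns. Theorem 2 also shows that, when $m$ is polynomial in $s$, the failure we exhibit needs exponentially many rows.

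Several questions remain. We do not locate the number of rows at which overestimation begins. For overlapping patterns, our consistency bound is a logarithmic factor below the threshold for disjoint patterns. We also do not treat small patterns, dependent usage, or inverted factorizations.

## 9 Conclusion

For large planted patterns satisfying (A1)–(A3), the shortest admissible description contains all the true patterns. It has exactly the right order over a range from polynomially to exponentially many rows. For disjoint patterns of equal size and frequency, its limiting behaviour changes sharply at $k^*=\Theta(\sqrt s\log s)$, from the correct order to the largest order allowed.
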